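# LOCAL DESCENT SOLVES NONCONVEX SINGLE-LOOP SATISFICING PROBLEMS THAT ARE REGULAR AT EACH FREQUENCY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Finite-termination theorems for semi-infinite inequalities assume that the constraint violation has no infeasible stationary points. We prove this hypothesis, on a level set, for a class of nonconvex problems: single-loop design under smooth frequency-domain specifications, possibly imposed on a continuum of plants. We assume that at each frequency, up to a violation level $b$, the resulting problem in one complex variable has a bounded contractible level set and no stationary point with nonnegative value. Suppose that some controller meets the specifications with slack $\delta$. Then for polynomial Youla parameters of every degree beyond a power of $1/\delta$, there is no stationary point with violation in $[0,b]$. A discretized descent method, started at violation at most $b$, stops at a verified solution after polynomially many iterations in $1/\delta$. The exponents depend on the specifications. The result fails for vector-valued parameters and for annular level sets.

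## KEY WORDS

Semi-infinite programming, satisficing problems, finite termination, robust loop shaping, spurious stationary points.

## 1. INTRODUCTION

Robust feedback design commonly asks that several frequency responses stay inside prescribed envelopes, whichever member of a family of plants is in the loop (see [Hor.1], [Pol.2]). For a single discrete-time loop, the controllers that stabilize a nominal plant are indexed by a stable scalar transfer function $Q$, the Youla parameter. The requirements then read

$$\phi(\lambda,Q(\lambda),y)\le 0\quad\text{for all }\lambda\in\mathbf T,\ y\in\mathbf Y, \tag{1.1a}$$

where $\mathbf T$ is the unit circle and the compact metric space $\mathbf Y$ indexes the plants and the specifications. Equivalently, $\psi(Q)\le0$, where

$$\Gamma(\lambda,q)\triangleq\max_{y\in\mathbf Y}\phi(\lambda,q,y),\qquad \psi(Q)\triangleq\max_{\lambda\in\mathbf T}\Gamma(\lambda,Q(\lambda)). \tag{1.1b}$$

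In computation one takes $Q$ to be a polynomial of some degree $m$ in the unit delay $z$. The closed-loop responses are affine in $Q$ only for the nominal plant, so $\psi$ is in general not convex.

Polak and He [Pol.3] showed that discretized descent methods solve semi-infinite inequalities in finitely many iterations, provided that the iterates are bounded and that no stationary point has $\psi\ge0$. We call such a stationary point a *trap*. Their theorem leaves open which design problems are free of traps.

The known answers mostly rest on convexity. Many nominal specifications are convex in $Q$ [Pol.4], and some special uncertainty structures can be transformed into convex or interpolation problems [Kha.1, Ran.1]. Recent global results on direct controller tuning concern LQG and $H^\infty$ criteria for one plant, which have convex reformulations [Zhe.1, Zhe.2, Sol.1], or an averaged quadratic cost [Fuj.1]. General nonsmooth tuning methods have only local guarantees [Apk.1].

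The closest work is that of Helton and Marshall [Hel.1] (see also [For.1], [Hel.2]). For smooth $\Gamma$, and under topological hypotheses like ours, their theory shows that the optimum over all of $H^\infty$ is unique and is recognized by a local test involving a winding number. This does not exclude traps at finite degree. The improving direction at a design of degree $m$ need not have degree $m$, and designs of growing degree may oscillate ever faster, so one cannot pass to a uniform limit.

In this paper we show that the absence of traps can be checked one frequency at a time. Suppose that $\phi$ is smooth, and that for some $b>0$ each function $\Gamma(\lambda,\cdot)$ has a uniformly bounded, contractible $b$-level set and no stationary point with value in $[0,b]$. Then there is an exponent $a$, depending on the specifications, for which the following hold.

(i) For large $m$, every stationary point of the degree $m$ problem with value in $[0,b]$ is within $m^{-1/a}$ of the optimal value over controllers of all orders.

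(ii) If $\psi\le-2\delta$ is achievable, with $\delta$ small, then for every $m\ge\delta^{-a}$ there are no traps with $\psi\le b$.

(iii) In that case an implementable descent method, started at a given design with $\psi\le b$, returns a verified solution after $O(\delta^{-5a})$ iterations.

No convexity is assumed, and no regularizing term or constraint is added. To our knowledge, these are the first such guarantees at finite order for this class.

The proof produces a descent direction of the form $p-zQ'$, where the degree of the polynomial $p$ does not depend on $m$. The term $-zQ'$ does not raise the degree, and it strongly reduces the active constraints wherever $Q$ oscillates. The polynomial $p$ takes care of the other active frequencies.

## 2. THE MASTER ALGORITHM

Let $\mathbf A$ be the space of functions that are analytic in the open unit disc, are continuous on its closure, and have real Taylor coefficients. We consider the problem

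$$\mathbf{SP}:\quad\text{find }Q\in\mathbf A\text{ such that }\psi(Q)\le0. \tag{2.1}$$

We identify $\mathbb C$ with $\mathbb R^2$, so that $\langle u,v\rangle\triangleq\operatorname{Re}\bar uv$, and we write $\nabla\phi\in\mathbb C$ for the gradient with respect to $q$. Let

$$\Omega(\lambda,\gamma)\triangleq\{q\mid\Gamma(\lambda,q)\le\gamma\},\qquad \mathbf G(\lambda,q)\triangleq\{\nabla\phi(\lambda,q,y)\mid\phi(\lambda,q,y)=\Gamma(\lambda,q)\}. \tag{2.2}$$

**Assumption 2.1:** (i) The function $\phi$ and its first and second derivatives with respect to $(\omega,q)$, where $\lambda=e^{i\omega}$, are continuous on $\mathbf T\times\mathbb C\times\mathbf Y$, and $\Gamma(\bar\lambda,\bar q)=\Gamma(\lambda,q)$.

(ii) There are $b>0$ and $R\ge1$ such that each $\Omega(\lambda,b)$ is contractible and lies in $\{|q|\le R\}$.

(iii) $0\notin\operatorname{co}\mathbf G(\lambda,q)$ whenever $0\le\Gamma(\lambda,q)\le b$. ■

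Part (iii) is the hypothesis of [Pol.3] for a problem in two real variables. We fix a bound $C_0\ge2$ on the norms of the derivatives in (i) for $|q|\le3R$.

For $x\in\mathbb R^{m+1}$ let $Q_x(z)\triangleq\sum_{k=0}^m x_kz^k$. For a compact $\mathbf E\subset\mathbf T\times\mathbf Y$ let

$$\psi_{\mathbf E}(x)\triangleq\max_{(\lambda,y)\in\mathbf E}\phi(\lambda,Q_x(\lambda),y), \tag{2.3a}$$

$$\theta_{\mathbf E}(x)\triangleq\min_{h\in\mathbb R^{m+1}}\max_{(\lambda,y)\in\mathbf E}\Big\{\phi+\langle\nabla\phi,Q_h(\lambda)\rangle+\tfrac12\|h\|^2\Big\}-\psi_{\mathbf E}(x), \tag{2.3b}$$

with $\phi$ and $\nabla\phi$ evaluated at $(\lambda,Q_x(\lambda),y)$. The minimizer $h_{\mathbf E}(x)$ is the Pironneau-Polak-Pshenichnyi direction. Its negative is a convex combination of the constraint gradients with respect to $x$ [Pol.2]. When $\mathbf E=\mathbf T\times\mathbf Y$ we write $\psi_m$ and $\theta_m$. Then $\theta_m\le0$, with equality exactly at the stationary points of $\psi_m$.

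For each $m$ we choose a finite set $\mathbf E_m$ such that

$$\psi_m(x)\le\psi_{\mathbf E_m}(x)+m^{-5}\quad\text{whenever }\|Q_x\|_\infty\le R+1. \tag{2.4}$$

Such a set exists by Bernstein's inequality $\|Q_x'\|_\infty\le m\|Q_x\|_\infty$. If $\mathbf Y$ is a finite union of cubes in $\mathbb R^d$ and $\phi$ is locally Lipschitz, a uniform grid of $O(m^{6+5d})$ points suffices. We put $M_m\triangleq C_0(m+1)$.

The algorithm below is an adaptive precision scheme of the kind in [Pol.1], with a stopping test modeled on [Pol.3]. It needs no knowledge of the achievable slack or of the degree required.

**Master Algorithm 2.1:**

*Data:* $m_0\ge1$ and $x\in\mathbb R^{m_0+1}$ with $\psi(Q_x)\le b$.

*Step 0:* Set $m=m_0$.

*Step 1:* If $\psi_{\mathbf E_m}(x)+m^{-5}\le0$, stop.

*Step 2:* Compute $x^+=x+h_{\mathbf E_m}(x)/M_m$.

*Step 3:* If $\psi_{\mathbf E_m}(x^+)\le\psi_{\mathbf E_m}(x)-2m^{-5}$, replace $x$ by $x^+$. Otherwise double $m$ and extend $x$ by zeros. Go to Step 1. ■

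## 3. DESCENT DIRECTIONS AND FINITE TERMINATION

Assumption 2.1 holds throughout this section. The letters $c$ and $C$ denote positive constants that depend only on $\phi$, $b$ and $R$. Those without subscripts may change from line to line.

The map $\mathbf G$ is locally bounded and has a closed graph. Hence there is a $\beta\in(0,1/2]$ such that Assumption 2.1(iii) holds at all levels in $I\triangleq[-2\beta,b]$. Taylor's formula gives, for $n\in\mathbf G(\lambda,q)$ and $|q|,|q'|\le3R$,

$$\Gamma(\lambda,q')\ge\Gamma(\lambda,q)+\langle n,q'-q\rangle-C_0|q'-q|^2. \tag{3.1}$$

We call $(\lambda,n)$ an *active pair* of $Q$ if $\Gamma(\lambda,Q(\lambda))=\psi(Q)$ and $n\in\mathbf G(\lambda,Q(\lambda))$. The directional derivative $d\psi(Q;h)$ is the maximum of $\langle n,h(\lambda)\rangle$ over the active pairs.

We use two classical theorems about a compact $S\subset\mathbb C$ with connected complement [Gam.1]. *Runge:* every function analytic near $S$ is a uniform limit on $S$ of polynomials. *Walsh-Lebesgue:* every real continuous function on $\partial S$ is a uniform limit of imaginary parts of polynomials.

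A continuous field $w$ on $\partial\Omega(\lambda,\gamma)$ is *outward* if $\langle n,w(q)\rangle>0$ for every boundary point $q$ and every $n\in\mathbf G(\lambda,q)$.

**Lemma 3.1:** Let $\lambda\in\mathbf T$ and $\gamma\in I$. Then $\Omega(\lambda,\gamma)$ is a closed Jordan domain with boundary $\{\Gamma(\lambda,\cdot)=\gamma\}$. It has an outward field $v$ with $\langle n,v\rangle\ge1$, and every outward field has winding number one.

**Proof:** Separation and a partition of unity give a smooth field $v$ such that $\langle n,v(q)\rangle\ge1$ whenever $\Gamma(\lambda,q)\in I$ and $n\in\mathbf G(\lambda,q)$. Near a point $q$ of level $\gamma$, the Lipschitz function $\Gamma(\lambda,\cdot)$ increases at rate at least $1/2$ in the direction $v(q)$. Thus $\Omega(\lambda,\gamma)$ is locally the region below a Lipschitz graph, and so it is a compact planar surface with the stated boundary. The flow of $-v$, stopped at level $\gamma$, is a deformation retraction of $\Omega(\lambda,b)$ onto it. It is therefore contractible, and hence a closed topological disc.

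If $w$ is outward, then for small $\varepsilon>0$ all the points $q-\varepsilon w(q)$ are interior. Contracting the interior to one of its points $q^*$ deforms $\varepsilon w(q)=q-(q-\varepsilon w(q))$ into $q-q^*$ through nonvanishing fields. ■

The next lemma is a version of the boundary lemmas of Julia and Hopf for level sets that move with the frequency. Related estimates for discs attached to smooth tori appear in [For.1].

**Lemma 3.2:** There is a $C_2\ge1$ with the following property. Let $Q$ be analytic near the closed disc, with $\psi(Q)\in I$, and let $(\lambda,n)$ be an active pair of $Q$. Then $B\triangleq\langle n,\lambda Q'(\lambda)\rangle+C_2\ge0$, and

$$|Q(r\lambda)-Q(\lambda)|^2\le C_2B(1-r),\qquad 1/2\le r\le1. \tag{3.2}$$

**Proof:** (a) Let $\mathbf K$ be the compact set of triples $\xi=(\lambda,q,y)$ with $\phi(\xi)=\Gamma(\lambda,q)\in I$. Put $n=\nabla\phi(\xi)$ and $\tau=\partial_\omega\phi(\xi)$. On $\mathbf K$, $|n|$ is bounded away from zero. Call $(\zeta,q')\in\mathbf T\times\mathbb C$ *admissible* for $\xi$ if $\Gamma(\zeta,q')\le\phi(\xi)$, and write

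$$s=\bar n(q'-q),\qquad t=|\zeta-\lambda|,\qquad \ell=\tau\operatorname{Im}(\zeta/\lambda).$$

Then $|\ell|\le C_0t$. Expanding $\phi(\cdot,\cdot,y)$ about $(\lambda,q)$ shows that all admissible pairs satisfy

$$\eta\triangleq\operatorname{Re}s+\ell\le C_1(|s|^2+t^2). \tag{3.3}$$

We claim that for each $\xi\in\mathbf K$ there is a polynomial $F$, with $F(0)=0$ and $F'(0)=1$, such that all admissible pairs satisfy

$$\operatorname{Re}F(s)+\ell\le-c|s|^2+Ct^2. \tag{3.4}$$

By compactness, it is enough to find $F$, $c$ and $C$ that serve for all $\xi$ near a given $\xi_0=(\lambda_0,q_0,y_0)$.

Let $k=2C_1+2$ and $S=\bar n_0\,[\Omega(\lambda_0,\phi(\xi_0))-q_0]$. By (3.3) with $t=0$, we have $\operatorname{Re}s\le C_1|s|^2$ on $S$. Hence $1/k\notin S$, and on $S$

$$\operatorname{Re}\frac{s}{1-ks}=\frac{\operatorname{Re}s-k|s|^2}{|1-ks|^2}\le-c|s|^2 .$$

Now $s/(1-ks)=s+ks^2+s^3k^2/(1-ks)$, and $S$ has connected complement by Lemma 3.1. Applying Runge's theorem to $k^2/(1-ks)$, we obtain a polynomial $F(s)=s+ks^2+O(s^3)$ with $\operatorname{Re}F<0$ on $S\setminus\{0\}$.

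Choose $\varepsilon>0$ so that for $|s|,t\le\varepsilon$ the cubic remainder has modulus at most $|s|^2$ and $4k|\eta|\le1$. Since $\operatorname{Re}(s^2)\le4\eta^2+4\ell^2-|s|^2$, in this range (3.3) gives

$$\operatorname{Re}F(s)+\ell\le\eta+|\eta|+4k\ell^2-(k-1)|s|^2\le-|s|^2+Ct^2 .$$

If $|s|\ge\varepsilon$, $t$ is small enough and $\xi$ is close enough to $\xi_0$, the left side of (3.4) is below a negative constant. Otherwise a limit would give a nonzero point of $S$ with $\operatorname{Re}F\ge0$. Since $s$ is bounded, (3.4) holds here too. For $t$ bounded away from zero, (3.4) holds once $C$ is large. This proves the claim.

(b) Take $\xi=(\lambda,Q(\lambda),y)$ corresponding to the active pair. Every pair $(\zeta,Q(\zeta))$ is admissible for $\xi$. The function

$$u(z)=\operatorname{Re}F\big(\bar n[Q(z)-Q(\lambda)]\big)+\tau\operatorname{Im}(z/\lambda)$$

is harmonic and vanishes at $\lambda$, where its radial derivative is $\langle n,\lambda Q'(\lambda)\rangle$.

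Let $\sigma$ be normalized arc length. Integrate (3.4) against the Poisson kernel $(1-r^2)/|\zeta-r\lambda|^2$, for which the integral of $t^2$ is $2(1-r)$. Dividing by $1-r$ and letting $r\to1$ yields

$$\langle n,\lambda Q'(\lambda)\rangle+2C\ge2c|n|^2J,\qquad J\triangleq\int\frac{|Q(\zeta)-Q(\lambda)|^2}{|\zeta-\lambda|^2}\,d\sigma(\zeta).$$

Since $|\zeta-r\lambda|^2=(1-r)^2+r|\zeta-\lambda|^2$, the Poisson formula and Jensen's inequality also give $|Q(r\lambda)-Q(\lambda)|^2\le3(1-r)J$ for $r\ge1/2$. Both assertions follow. ■

If the level sets were convex, the chord from $q$ to a better point $q^*$ would be a descent direction. In general the chord must be rotated. The next lemma shows that the rotation can be made analytic in $q$.

**Lemma 3.3:** Let $\mathbf B\triangleq\{(\lambda,\gamma,q^*)\mid\lambda\in\mathbf T,\ \gamma\in I,\ q^*\in\Omega(\lambda,\gamma)\}$. There are finitely many relatively open sets $U_j$ covering $\mathbf B$, and polynomials $g_j$ with $|\operatorname{Im}g_j(0)|\le\pi/2$, such that

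$$\langle n,se^{g_j(s)}\rangle\ge c\,[\gamma-\Gamma(\lambda,q^*)],\qquad s\triangleq q-q^*, \tag{3.5}$$

whenever $(\lambda,\gamma,q^*)\in U_j$, $q\in\partial\Omega(\lambda,\gamma)$ and $n\in\mathbf G(\lambda,q)$.

**Proof:** Since $\mathbf B$ is compact, it suffices to treat a neighborhood of one triple $(\lambda,\gamma,q^*)$. Let $\Omega=\Omega(\lambda,\gamma)$, and let $v$ be as in Lemma 3.1.

(a) Suppose that $q^*$ is interior to $\Omega$. Then $v/s$ has winding number zero on $\partial\Omega$, and so has a continuous argument $\alpha$. The field $se^{i\alpha}$ is outward. By the Walsh-Lebesgue theorem, so is $se^{g(s)}$ for some polynomial $g$. The left side of (3.5) then has a positive lower bound, which persists for nearby triples. The bracket on the right is bounded, so (3.5) follows.

The flow of $-se^{g(s)}$ maps $\Omega$ into itself, is analytic, and fixes $q^*$. Its derivative at $q^*$ at time $t$ is $\exp(-te^{g(0)})$, and this stays bounded by Cauchy's estimate. Hence $\operatorname{Re}e^{g(0)}\ge0$. Subtracting a multiple of $2\pi i$ from $g$ gives $|\operatorname{Im}g(0)|\le\pi/2$.

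(b) Suppose that $q^*\in\partial\Omega$, and put $v_0=v(q^*)$. We will use the identity

$$\langle n,-\bar us^2\rangle=\langle n,u\rangle|s|^2-2\langle n,s\rangle\langle u,s\rangle. \tag{3.6}$$

First, $\langle n,s\rangle=o(|s|)$ as $q\to q^*$ along $\partial\Omega$. Indeed, (3.1) with $q'=q^*$ and with $q'=q^*+2s$ gives

$$-C_0|s|^2\le\langle n,s\rangle\le\Gamma(\lambda,q^*+2s)-\gamma+C_0|s|^2 .$$

Since $\Gamma(\lambda,\cdot)$ is locally Lipschitz and directionally differentiable,

$$\Gamma(\lambda,q^*+2s)-\gamma=2[\Gamma(\lambda,q^*+s)-\gamma]+o(|s|)=o(|s|).$$

By (3.6), on some arc of $\partial\Omega$ around $q^*$ we therefore have $\langle n,-\bar v_0s^2\rangle\ge|s|^2/2$ and $\langle n,v_0\rangle>0$.

Let $\chi:\partial\Omega\to[0,1]$ be continuous, supported in this arc, and equal to one near $q^*$. Put

$$f_\varepsilon=-\bar v_0(s^2-\varepsilon^2v_0^2),\qquad w_\varepsilon=\chi f_\varepsilon+(1-\chi)v .$$

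For small $\varepsilon>0$ the field $w_\varepsilon$ is outward, while $f_\varepsilon$ has one zero inside $\Omega$ and one outside. Thus $w_\varepsilon/f_\varepsilon$ has winding number zero. As $\varepsilon\to0$ it converges uniformly to a nonvanishing function that equals one near $q^*$. This limit has a continuous argument $\alpha$ with $\alpha(q^*)=0$, and $\langle n,f_0e^{i\alpha}\rangle\ge c|s|^2$ on $\partial\Omega$. The Walsh-Lebesgue theorem now gives a polynomial $g_0$ with

$$g_0(0)=0,\qquad\langle n,f_0e^{g_0(s)}\rangle\ge c|s|^2\ \text{ on }\partial\Omega .$$

By (3.1), $\langle n,se^{g_0(s)}\rangle\ge-C|s|^2$ on $\partial\Omega$. Hence for large $K$,

$$\langle n,s(1-K\bar v_0s)e^{g_0(s)}\rangle\ge|s|^2\ \text{ on }\partial\Omega .$$

We take $K$ so large that, in addition, $q^*+1/(K\bar v_0)\notin\Omega$, and $u\triangleq Kv_0-\overline{g_0'(0)}$ satisfies $\langle n,u\rangle>2C_0+1$ for all $n\in\mathbf G(\lambda,q^*)$.

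A branch of $\log(1-K\bar v_0s)$ equals $-K\bar v_0s+s^2L(s)$, with $L$ analytic near $\Omega-q^*$. Approximating $L$ by Runge's theorem and adding $g_0$, we obtain a polynomial $g$ with

$$g(0)=0,\qquad g'(0)=-\bar u,\qquad\langle n,se^{g(s)}\rangle\ge|s|^2/2\ \text{ on }\partial\Omega. \tag{3.7}$$

Now let the triple vary in $\mathbf B$ near the given one, and put $\Delta=\gamma-\Gamma(\lambda,q^*)\ge0$. By (3.1), $\langle n,s\rangle\ge\Delta-C_0|s|^2$. By (3.6),

$$\langle n,se^{g(s)}\rangle=\langle n,s\rangle\,(1-2\langle u,s\rangle)+\langle n,u\rangle|s|^2+O(|s|^3).$$

There is an $\varepsilon_1>0$ such that, for $|s|\le\varepsilon_1$ and nearby triples, the factor in parentheses lies in $[1/2,2]$, $\langle n,u\rangle\ge2C_0+1$, and the remainder has modulus at most $|s|^2$. The right side is then at least $\Delta/2$. For $|s|\ge\varepsilon_1$, the positive lower bound in (3.7) persists for nearby triples. Hence (3.5) holds in both ranges. ■

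We now assemble these fields into a stable transfer function whose size does not depend on the degree or smoothness of $Q$.

**Lemma 3.4:** There is an $a_1>0$ with the following property. Let $0<\delta\le\beta$. Let $Q$ be analytic near the closed disc, with $\gamma\triangleq\psi(Q)\in[-\beta,b]$, and suppose that $\psi(Q^*)\le\gamma-\delta$ for some $Q^*\in\mathbf A$. Then there is a function $h$, analytic in the disc and continuous on its closure, such that $\|h\|_\infty\le H\triangleq\delta^{-a_1}$ and

$$\langle n,h(\lambda)\rangle\le-(C_2+2+1/\delta)\quad\text{for all active pairs of }Q, \tag{3.8a}$$

$$|h(r\lambda)-h(\lambda)|\le H\big(|Q(r\lambda)-Q(\lambda)|+\sqrt{1-r}\,\big)\quad\text{for }\lambda\in\mathbf T,\ 1/2\le r\le1. \tag{3.8b}$$

**Proof:** (a) We first smooth $Q^*$. The function $t\mapsto\psi(Q^*(e^{-t}\,\cdot))$ is continuous for $t\ge0$ and locally Lipschitz for $t>0$. By Lemma 3.2, its right derivative at $t>0$ is at most $C_2$ whenever its value lies in $I$. Since $\gamma-\delta\in I$, its value at $t=\delta/(2C_2)$ is at most $\gamma-\delta/2$. We replace $Q^*$ by this dilation. By Cauchy's estimate,

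$$\psi(Q^*)\le\gamma-\delta/2,\qquad\|Q^*\|_\infty\le R,\qquad\|{Q^*}'\|_\infty\le C/\delta .$$

(b) Fix a Lipschitz partition of unity on $\mathbf B$ subordinate to $\{U_j\}$, and evaluate it at $(\lambda,\gamma,Q^*(\lambda))$. This gives a partition of unity $\{\chi_j\}$ on $\mathbf T$ with Lipschitz constants at most $C/\delta$. Define

$$W_j=g_j(Q-Q^*),\qquad\alpha(\lambda)=\sum_j\chi_j(\lambda)\operatorname{Im}W_j(\lambda).$$

The functions $W_j$ are analytic and bounded by $C$.

Fix $\lambda$, and let $j,k$ be indices with $\chi_j(\lambda),\chi_k(\lambda)>0$. By (3.5), at every point of $\partial\Omega(\lambda,\gamma)$ the vectors $se^{g_j(s)}$ and $se^{g_k(s)}$ lie in a common open half-plane. Hence on this connected curve $\operatorname{Im}(g_j-g_k)$ stays in one interval $((2l-1)\pi,(2l+1)\pi)$. By the maximum principle, its value at $s=0$ lies in the same interval. The normalization in Lemma 3.3 then forces $l=0$.

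Now let $(\lambda,n)$ be active, and put $s=Q(\lambda)-Q^*(\lambda)$. By (3.5), the numbers $\operatorname{Im}W_j(\lambda)$ with $\chi_j(\lambda)>0$ belong to $\{t\in\mathbb R\mid\langle n,se^{it}\rangle\ge c\delta\}$. This set consists of intervals separated by gaps longer than $\pi$. The numbers differ by less than $\pi$, so they lie in one interval, and so does their convex combination. Therefore

$$\big\langle n,[Q(\lambda)-Q^*(\lambda)]e^{i\alpha(\lambda)}\big\rangle\ge c\delta. \tag{3.9}$$

(c) Let $\mathcal S(\zeta,z)=(\zeta+z)/(\zeta-z)$ and $W(z)=i\int\mathcal S(\zeta,z)\alpha(\zeta)\,d\sigma(\zeta)$. Since $\alpha$ is Lipschitz, $W$ is analytic in the disc and continuous on its closure, with $\operatorname{Im}W=\alpha$ on $\mathbf T$. The Schwarz formula for the $W_j$ gives

$$W(r\lambda)=\sum_j\chi_j(\lambda)\,[W_j(r\lambda)-\operatorname{Re}W_j(0)]+E(r,\lambda), \tag{3.10a}$$

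$$E(r,\lambda)\triangleq i\sum_j\int\mathcal S(\zeta,r\lambda)\,[\chi_j(\zeta)-\chi_j(\lambda)]\operatorname{Im}W_j(\zeta)\,d\sigma(\zeta). \tag{3.10b}$$

For $r\ge1/2$ we have $|\zeta-r\lambda|\ge\max\{1-r,\,|\zeta-\lambda|/2\}$, and hence

$$|\mathcal S(\zeta,r\lambda)|\le\frac4{|\zeta-\lambda|},\qquad|\mathcal S(\zeta,r\lambda)-\mathcal S(\zeta,\lambda)|\le\frac{3\sqrt{1-r}}{|\zeta-\lambda|^{3/2}} .$$

Also $|\chi_j(\zeta)-\chi_j(\lambda)|\le\min\{1,\,C|\zeta-\lambda|/\delta\}$. It follows that

$$|E(r,\lambda)|\le C\log(1/\delta),\qquad|E(r,\lambda)-E(1,\lambda)|\le C\delta^{-1}\sqrt{1-r}.$$

By (3.10a), $\|W\|_\infty\le C\log(1/\delta)$ and

$$|W(r\lambda)-W(\lambda)|\le C|Q(r\lambda)-Q(\lambda)|+C\delta^{-1}\sqrt{1-r}.$$

Put $h_0=(Q^*-Q)e^{W}$. By (3.9), $\langle n,h_0(\lambda)\rangle\le-\delta^{C}$ at all active pairs. Moreover $\|h_0\|_\infty\le\delta^{-C}$, and $h_0$ satisfies (3.8b) with $\delta^{-C}$ in place of $H$. Multiplying $h_0$ by a sufficiently large fixed power of $1/\delta$ gives $h$. ■

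**Theorem 3.1:** Suppose that Assumption 2.1 holds. There is an $a\ge1$, depending only on $\phi$, $b$ and $R$, with the following property. Let $0<\delta\le\beta$. Let $Q\in\mathbf A$ be analytic near the closed disc, with $-\beta\le\psi(Q)\le b$, and suppose that $\psi(Q^*)\le\psi(Q)-\delta$ for some $Q^*\in\mathbf A$. Then there is a real polynomial $p$ such that

$$\deg p\le\delta^{-a},\qquad\|p\|_\infty\le\delta^{-a},\qquad d\psi(Q;\,p-zQ')\le-1/\delta. \tag{3.11}$$

**Proof:** Take $h$ and $H$ from Lemma 3.4, and define $r\in[1/2,1)$ by $C_0H\sqrt{C_2(1-r)}=1/2$. Let $(\lambda,n)$ be an active pair, and let $B\ge0$ be as in Lemma 3.2. Since $|n|\le C_0$, (3.2) and (3.8a,b) give

$$\langle n,h(r\lambda)-\lambda Q'(\lambda)\rangle\le-(C_2+2+1/\delta)+\tfrac12(\sqrt B+1)-(B-C_2)\le-1-1/\delta .$$

Let $p$ be the Taylor polynomial of $h(rz)$ of degree $k$. It differs from $h(rz)$ on $\mathbf T$ by at most $Hr^k/(1-r)$, which is at most $1/C_0$ for some $k\le CH^2\log(2H)$. This proves (3.11) for a complex polynomial.

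Conjugation of Taylor coefficients fixes $Q$ and leaves $\psi$ unchanged, and $d\psi(Q;\cdot)$ is convex. We may therefore replace the coefficients of $p$ by their real parts. ■

**Theorem 3.2:** Suppose that Assumption 2.1 holds.

(i) If $m\ge\beta^{-a}$, every stationary point $x$ of $\psi_m$ with $0\le\psi_m(x)\le b$ satisfies

$$\psi_m(x)\le\inf_{Q\in\mathbf A}\psi(Q)+m^{-1/a}. \tag{3.12a}$$

(ii) If $0<\delta\le\beta$, $\psi(Q^*)\le-2\delta$ for some $Q^*\in\mathbf A$, and $m\ge\delta^{-a}$, then

$$\theta_m(x)\le-c\,m^{-3}\quad\text{whenever }-\delta/2\le\psi_m(x)\le b. \tag{3.12b}$$

In particular, $\psi_m$ has no traps in its $b$-level set.

**Proof:** (i) If (3.12a) fails, Theorem 3.1 applies with $\delta=m^{-1/a}$. It gives a descent direction $p-zQ_x'$ of degree at most $m$, which is impossible at a stationary point.

(ii) Write $M=M_m$. Since the $b$-level set is compact, $\psi_m(\cdot)+M\|\cdot-x\|^2$ has a minimizer $x'$. Put $\Delta=\psi_m(x)-\psi_m(x')$, so that $\Delta\ge M\|x'-x\|^2$. Because $|Q_h(\lambda)|^2\le(m+1)\|h\|^2$, the constraint Hessians with respect to $x$ are bounded by $M$ between $x$ and $x'$. Taking $h=x'-x$ in (2.3b) gives

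$$\theta_m(x)\le-\Delta+\tfrac12(M+1)\|x'-x\|^2\le-\Delta/4 .$$

If $\psi_m(x')<-\delta$, then $\Delta\ge\delta/2\ge1/(2m)$.

Otherwise Theorem 3.1 applies at $x'$. It gives a direction with derivative at most $-1$ and, by Parseval's identity, with Euclidean norm at most $(R+1)m$. Minimality of $x'$ then requires $2M\|x'-x\|(R+1)m\ge1$. Hence $\Delta\ge1/[4M(R+1)^2m^2]$. In both cases (3.12b) follows. ■

**Theorem 3.3:** Suppose that Assumption 2.1 holds, and that $\psi(Q^*)\le-2\delta$ for some $Q^*\in\mathbf A$ and $0<\delta\le\beta$. Then Algorithm 2.1 stops at a solution of **SP** of degree at most $\bar m\triangleq\max\{m_0,C\delta^{-a}\}$, after at most $C\bar m^5$ iterations.

**Proof:** Suppose that $\psi_m(x)\le b$, and write $\mathbf E=\mathbf E_m$. Since $\|h_{\mathbf E}(x)\|\le C_0\sqrt{m+1}$, we have $\|Q_{x^+}\|_\infty\le R+1$. By (2.4), an accepted step lowers $\psi$ by at least $m^{-5}$. Thus the iterates stay in the $b$-level set, and the test in Step 1 can be passed only at a solution.

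Let $m\ge\delta^{-a}$, and suppose that this test fails. Then $\psi_m(x)>-m^{-5}\ge-\delta/2$, so (3.12b) applies. We have $\theta_{\mathbf E}+\psi_{\mathbf E}\le\theta_m+\psi_m$. A second-order expansion and (2.4) therefore give

$$\psi_{\mathbf E}(x^+)-\psi_{\mathbf E}(x)\le\frac{\theta_{\mathbf E}(x)}{M_m}\le\frac{-c\,m^{-3}+m^{-5}}{C_0(m+1)} .$$

The right side is at most $-2m^{-5}$ once $m$ exceeds a constant. From then on every step is accepted, so $m$ never exceeds $\bar m$. Since $\psi$ is bounded below, there are at most $C\bar m^5$ accepted steps. There are at most $\log_2\bar m$ doublings. ■

For the grids described after (2.4), the total number of function and gradient evaluations is also polynomial in $\bar m$.

## 4. APPLICATIONS AND EXAMPLES

Let $\mathbf Y$ be connected, and let $P_y=N_y/D_y$, $y\in\mathbf Y$, be a family of plants. Here $N_y$ and $D_y$ are real polynomials of degree at most $\nu$, continuous in $y$, with $N_y(0)=0$ and no common zero in the closed disc. Let $N/D$ be a nominal member, with $NX+DZ=1$ for real polynomials $X,Z$. The controller $K=(X+DQ)/(Z-NQ)$ stabilizes $P_y$ if and only if

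$$N_y(X+DQ)+D_y(Z-NQ) \tag{4.1}$$

has no zero in the closed disc.

Let $\kappa(\lambda,q,y)\in[0,1]$ be the chordal distance between $P_y(\lambda)$ and $-1/K(\lambda)$ when $Q(\lambda)=q$. This is the pointwise stability margin of [Vin.1]. A margin $\varepsilon\in(0,1)$ for the whole family is expressed by $\phi=\varepsilon^2-\kappa^2$. The set $\{P_y(\lambda)\mid y\in\mathbf Y\}$ on the Riemann sphere is called the *template* at $\lambda$.

**Corollary 4.1:** Suppose that each template is contractible, and that every point within chordal distance $\varepsilon$ of it has a unique nearest point in it. Suppose also that some $Q^*\in\mathbf A$ achieves a margin greater than $\varepsilon$ for the whole family. Then Algorithm 2.1, started at any polynomial $Q$ that stabilizes the family, stops at a design with margin at least $\varepsilon$.

**Proof:** The initial design has $\psi\le b$ for some $b\in(0,\varepsilon^2)$. We verify Assumption 2.1. Part (i) is clear. The Möbius map $q\mapsto-1/K(\lambda)$ sends $\infty$ to the nominal point of the template, so the $b$-level sets are bounded, uniformly in $\lambda$.

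If $0\le\Gamma\le b$, the distance to the template lies in $(0,\varepsilon]$. The nearest point is unique, so $\mathbf G$ consists of one nonzero vector. This gives (iii), and shows that $\Omega(\lambda,b)$ is a compact surface with boundary. Its complement on the sphere deformation retracts along geodesics onto the template, and so is contractible. Hence $\Omega(\lambda,b)$ is a disc, and Theorem 3.3 applies. ■

Smooth simple arcs and smooth Jordan regions satisfy the template condition for $\varepsilon$ below their reach. The plant may depend nonlinearly on $y$.

Suppose that $\mathbf Y=[0,1]$, that the nominal plant is $P_0$, and that the template condition holds for every subfamily $[0,t]$. Then no robustly stabilizing start is needed. Begin with $t=0$ and $Q=0$, and increase $t$ in steps over which $P_y(\lambda)$ moves by less than $\varepsilon$. By the argument principle applied to (4.1), each solution stabilizes the next subfamily.

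Theorem 3.1 also applies when the controller coefficients are tuned directly. Let $K=K_n/K_d$, with real polynomials of degree at most $m$, and suppose that

$$\Lambda\triangleq NK_n+DK_d=\Lambda(0)\prod_{i=1}^{m+\nu}(1-\pi_iz),\qquad \Lambda(0)\ne0,\quad|\pi_i|<1 .$$

The $\pi_i$ are the nominal closed-loop poles, and $Q=(ZK_n-XK_d)/\Lambda$.

**Corollary 4.2:** Let $\phi$ be any function satisfying Assumption 2.1, and let $\psi(Q^*)\le-\delta$ for some $Q^*\in\mathbf A$ and $0<\delta\le\beta$. Fix $\rho\in(0,1)$. Every stationary point of $(K_n,K_d)\mapsto\psi(Q)$ with value in $[0,b]$ has at most $C_\rho\delta^{-a}$ poles with $|\pi_i|\le\rho$. The constant $C_\rho$ is independent of $m$ and $\delta$.

**Proof:** A variation of the coefficients produces $\dot Q=(K_d\dot K_n-K_n\dot K_d)/\Lambda^2$. Since $K_n/\Lambda=X+DQ$ and $K_d/\Lambda=Z-NQ$, the variation $(-zK_n',-zK_d')$ gives

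$$\dot Q=-zQ'-z\big[(Z-NQ)(X'+D'Q)-(X+DQ)(Z'-N'Q)\big].$$

The last term is bounded by a constant $C_3$, because $\|Q\|_\infty\le R$. The variation $(Dw,-Nw)$, with $\deg w\le m-\nu$, gives $\dot Q=w/\Lambda$.

Take $p$ from Theorem 3.1, applied with $\min\{\delta,1/(C_0C_3+2)\}$ in place of $\delta$. The sum of the two variations is a descent direction if $\|w/\Lambda-p\|_\infty\le1/C_0$. A complex $w$ suffices, since we may take the real parts of its coefficients.

Suppose that $\pi_1,\dots,\pi_{l+2\nu}$ have modulus at most $\rho$. Factor $\Lambda=\Lambda_1\Lambda_2\Lambda_3$, where $\Lambda_1$ is the product of the first $l$ factors $1-\pi_iz$ and $\Lambda_2$ is the product of the next $2\nu$. Put

$$f=\Lambda_2p,\qquad\Theta(z)=z\prod_{i=1}^{l}\frac{z-\bar\pi_i}{1-\pi_iz}.$$

The projection of $f$ onto $H^2\ominus\Theta H^2$ has the form $w_1/\Lambda_1$ with $\deg w_1\le l$. The error is $\Theta\,\Pi_+(\bar\Theta f)$, where $\Pi_+$ keeps the nonnegative Fourier modes.

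On $|z|=1/2$ we have $|\Theta|\le\rho_1^l$, where $\rho_1=(1+2\rho)/(2+\rho)<1$. So the $j$th Taylor coefficient of $\Theta$ has modulus at most $2^j\rho_1^l$. With $k=\deg f$, the error is therefore at most $(k+1)2^{k+1}\rho_1^l\|f\|_\infty$ on $\mathbf T$.

Take $w=w_1\Lambda_3$, which has degree at most $m-\nu$. Since $|\Lambda_2|\ge(1-\rho)^{2\nu}$ on $\mathbf T$, the required approximation holds once $l$ exceeds a constant multiple of $\delta^{-a}$. ■

The following examples show that two of our restrictions cannot be dropped.

**Example 4.1 (annular level sets):** Let

$$\Gamma(\lambda,q)=\max\{\,2-|q-\bar\lambda|^2,\ |q|^2-16\,\},\qquad b=1 .$$

Assumption 2.1 holds except for contractibility. We have $\psi(3)<0$ and $\psi(0)=1$. If $\|Q\|_\infty<1$, then $1-zQ$ has no zero in the disc and equals one at the origin. By the minimum modulus principle, $|Q(\lambda)-\bar\lambda|\le1$ for some $\lambda\in\mathbf T$, so $\psi(Q)\ge1$. Thus $Q=0$ is an infeasible local minimizer at every degree. ■

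**Example 4.2 (two components):** We adapt Wermer's totally real disc [Wer.1]. For $q\in\mathbb C^2$ let

$$\Gamma(\lambda,q)=|q_1|^2+2|e(q)|-\tfrac12,\qquad e(q)\triangleq q_2+\bar q_1(1-|q_1|^2).$$

This is a coercive convex function composed with a diffeomorphism. Its nonempty level sets are contractible, and its only stationary point is $q=0$, with value $-1/2$.

The design $Q=(z,0)$ has $\psi=1/2$. Suppose that $\|Q_1-z\|_\infty<1/2$ and $\psi(Q)<1/2$. On $\mathbf T$ we then have $|Q_1|>1/2$ and $2|e|<1-|Q_1|^2$, so

$$\operatorname{Re}Q_1Q_2\le|Q_1||e|-|Q_1|^2(1-|Q_1|^2)<0 .$$

This contradicts the maximum principle, because $Q_1$ has a zero in the disc by Rouché's theorem. Thus $(z,0)$ is an infeasible local minimizer at every degree $m\ge1$. ■

## 5. CONCLUSION

For strictly achievable single-loop frequency-domain specifications, the hypothesis behind finite termination can be reduced to conditions on planar level sets, one frequency at a time. When these conditions hold up to a level $b$, the nonconvex design problem has no traps in its $b$-level set at any sufficiently high degree, and a descent method started there solves it in polynomially many iterations. The exponent $a$ comes from compactness arguments, and we have not estimated it. Time-domain envelopes are not covered, and Example 4.2 shows that multivariable design needs further hypotheses.
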